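\documentclass{llncs}
\usepackage{amssymb,amsmath}
\usepackage[utf8]{inputenc}

\newcommand{\NE}{\textsc{ne}}
\newcommand{\PoA}{\mathrm{PoA}}
\newcommand{\PoAc}{\mathrm{PoA}_{c}}
\newcommand{\optv}{\mathsf{opt}}
\newcommand{\ex}{\mathrm{ex}}
\newcommand{\col}{\mathrm{col}}
\newcommand{\Lab}{\mathcal{L}}
\newcommand{\Emit}{\mathcal{E}}
\newcommand{\Roles}{\mathcal{R}}

\title{Anarchy without Celebrities: Polynomially Inefficient Connected Equilibria among Identical Players}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
In a celebrity game each of $n$ players pays $\alpha$ per link, plus the weight of every player farther away than a critical distance $\beta$. We study the price of anarchy over \emph{connected} Nash equilibria when all weights are equal to one. If $\alpha<1$, so that every player is a celebrity, it is known to be at most $n^{O(1/\log\beta)}$. We show that no such bound holds for general $\alpha$. For every fixed $\beta\ge 60$, the worst case over $\alpha$ lies between $n^{1/4}/\mathrm{polylog}\,n$ and $n^{1/3+O(1/\log\beta)}$. The previous upper bound was $O(n/\beta)$. More precisely, for fixed $\beta\ge60$ and $1\le\alpha\le n-1$, we prove a lower bound of $\min\{\alpha^{1/3},n/\alpha\}/\mathrm{polylog}\,n$ and an upper bound of $\alpha^{1/2}n^{O(1/\log\beta)}$. In particular, the known bound $n/\alpha$ is tight up to polylogarithmic factors for $\alpha\ge n^{3/4}$. The upper bound extends to unequal weights, losing a factor $w_{max}/w_{min}$.
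\end{abstract}

\section{Introduction}

Network creation games describe how a communication network is formed by agents who pay for their own links. In the Sum game of Fabrikant et al.~\cite{Fab} a player pays $\alpha$ per link plus the sum of its distances to the others. In the Max game of Demaine et al.~\cite{Dem} the sum is replaced by a maximum. In both games the price of anarchy ($\PoA$) is $n^{o(1)}$~\cite{Dem}, although it has recently been shown to be unbounded~\cite{Ali,Sch}.

A second family of models only asks whether two players are close enough. In the MaxBD game of Bil\`o, Gual\`a and Proietti~\cite{BGP} every player must keep all the others within distance $\beta$. In the \emph{celebrity games} of \`Alvarez, Blesa, Duch, Messegu\'e and Serna~\cite{Cel} a player may give up on another one by paying that player's weight. A \emph{celebrity} is a player whose weight exceeds $\alpha$, and MaxBD is the case in which everybody is a celebrity. Every equilibrium of a celebrity game is either empty or connected. The empty graph is completely understood, so, as in~\cite{Hay}, we consider the price of anarchy over connected equilibria. We denote it by $\PoAc$.

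It is shown in~\cite{Cel} that $\PoAc=O(\min\{n/\beta,W/\alpha\})$, where $W$ is the total weight, and that it can be $\Omega(n)$ for $\beta=2$. Narrowing the gap for larger constant $\beta$ is left open there. When everybody is a celebrity much more is known: the $\PoA$ is $O(n^{1/(\lfloor\log_3\beta\rfloor+1)})$ for $\beta\ge3$, with a lower bound of $2-\varepsilon$~\cite{BGP}. The case of equal weights and $\alpha>1$ is studied by de la Haye et al.~\cite{Hay}, who prove a lower bound of $\Omega(\log(n/\alpha))$ for $\beta=2$.

These results leave open a basic question about the model. Among celebrities, a large critical distance drives the exponent of the $\PoA$ to zero. Does it do the same among identical players, none of whom is worth a link on its own? We prove that it does not, although it does bring the exponent well below one. For unit weights our results are as follows.
\begin{itemize}
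\item For every fixed $\beta\ge60$ and all $1\le\alpha\le n-1$,
\[\PoAc\ \ge\ \min\{\alpha^{1/3},\,n/\alpha\}/\mathrm{polylog}\,n .\]
Thus the bound $W/\alpha$ of~\cite{Cel} is tight, up to polylogarithmic factors, for these $\beta$ and $n^{3/4}\le\alpha\le n-1$.
\item For every fixed $\beta\ge2$, $\PoAc\le(1+\sqrt{\alpha})\,n^{O(1/\log\beta)}$. For weights in $[1,\Lambda]$ the same bound holds with an extra factor $\Lambda$.
\item Consequently, for every fixed $\beta\ge60$,
\[n^{1/4}/\mathrm{polylog}\,n\ \le\ \sup_\alpha\PoAc\ \le\ n^{1/3+O(1/\log\beta)}.\]
\end{itemize}
The two exponents do not match, and the upper bound improves on $O(n/\beta)$ only when $\beta$ is large.

The upper bound uses a ball growing argument in the style of~\cite{Dem,BGP} and the spanning forest deviation of~\cite{BGP}. It also uses a copying argument given for $\beta=2$ in~\cite{Hay}. The lower bound takes from the example in~\cite{Cel} the idea of many links that are each worth almost exactly $\alpha$. As in the equilibria of Alimi et al.~\cite{Ali}, the links that a player receives for free are what makes its own purchases irreplaceable. Their networks have diameter $2k$ and degree about $n^{1/(2k)}$, so they cannot give an exponent independent of the distance, and we use a different construction. Its vertices remember only the recent part of a walk, much as in a de Bruijn graph.

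Section~\ref{sec:model} fixes the notation and Section~\ref{sec:upper} proves the upper bound. For the lower bound, Section~\ref{sec:gadgets} introduces the gadgets, Section~\ref{sec:network} assembles the network, Section~\ref{sec:dist} analyzes its distances and Section~\ref{sec:lower} shows that it is an equilibrium. Section~\ref{sec:conclu} lists open problems.

\section{The Model}\label{sec:model}

\begin{definition}[\cite{Cel}]
A \emph{celebrity game} $\Gamma=\langle V,(w_u)_{u\in V},\alpha,\beta\rangle$ has $n=|V|$ players with weights $w_u>0$, a link cost $\alpha>0$ and an integer critical distance $\beta$. Player $u$ buys links to a set $S_u\subseteq V\setminus\{u\}$. These links form the undirected graph $G=G[S]$, and the cost of $u$ is
\[c_u(S)=\alpha|S_u|+w(\{v\mid d_G(u,v)>\beta\}).\]
The \emph{social cost} is $C(S)=\sum_u c_u(S)$, and $\optv(\Gamma)$ is its minimum.
\end{definition}

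We assume $\beta\ge2$. A profile is a Nash equilibrium (\NE) if no player can lower its cost by changing its own strategy. A \emph{star celebrity game} is one that has a connected \NE, and $\PoAc(\Gamma)$ is the maximum of $C(S)/\optv(\Gamma)$ over its connected \NE. We use the following facts from~\cite{Cel}. In a star celebrity game, $\optv(\Gamma)=\alpha(n-1)$ and $\PoAc(\Gamma)\le W/\alpha$, where $W=w(V)$. A game with unit weights and $\alpha\le n-1$ is a star celebrity game.

Let $B(u,t)$ be the set of players within distance $t$ of $u$. Put
\[N(u)=B(u,\beta),\qquad K(u)=B(u,\beta-1).\]
We say that $u$ \emph{sees} the players in $N(u)$ and \emph{covers} those in $K(u)$. After any deviation, $u$ sees at most itself and the players that its new neighbors covered before the deviation.

If $x\in S_u$, then $x$ is a \emph{head} of $u$ and $u$ is an \emph{in-neighbor} of $x$. A player that is nobody's head is a \emph{source}. The \emph{critical set} $A(u,x)$ consists of the players that $u$ stops seeing if it deletes its link to $x$. Every shortest path from $u$ to such a player starts with that link. Hence $A(u,x)\subseteq K(x)$, and the critical sets of the links bought by $u$ are disjoint.

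\begin{lemma}\label{lem:basic}
In a connected \NE:
\begin{enumerate}
\item $w(K(x)\setminus N(u))\le\alpha$ for all players $u,x$;
\item $w(A(u,x))\ge\alpha$ whenever $x\in S_u$;
\item any two sources see each other.
\end{enumerate}
\end{lemma}
\begin{proof}
The first two statements say that adding or deleting a link does not pay. Suppose that $u,u'$ are sources with $d(u,u')>\beta$. Paths of length at most $\beta$ from $u'$ avoid $u$. So, by playing $S_{u'}$, player $u$ sees all of $N(u')$ as well as itself. Hence $c_u\le c_{u'}-w_u$. Symmetrically $c_{u'}\le c_u-w_{u'}$, a contradiction.\qed
\end{proof}

\section{An upper bound on the price of anarchy}\label{sec:upper}

\begin{theorem}\label{thm:upper}
Let $L\ge1$ be an integer. Let $\Gamma$ be a star celebrity game with $\beta\ge30L\,5^L$, and let $\Lambda=w_{max}/w_{min}$. Then
\[\PoAc(\Gamma)\le 2^{O(L)}\,\Lambda\, n^{2/L}\bigl(1+\sqrt{\alpha/w_{min}}\bigr).\]
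\end{theorem}

Throughout this section we fix a connected \NE{} and scale so that $w_{min}=1$. No player pays more than $\alpha(n-1)$, so we may assume $\Lambda\le n$. Put
\[D=n^{1/L},\qquad R=(4L+3)5^L,\qquad \rho=2R,\qquad \ell=\rho+1 .\]
Note that $2\rho+3\le\beta$. We first find, close to every player, a ball that a few players cover.

\begin{lemma}\label{lem:net}
For every player $u$ there are a player $v$, an integer $r\ge4L+3$ and a set $X$ of at most $D$ players such that
\[B(v,\beta+2)\subseteq\bigcup_{x\in X}B(x,\beta-r)\qquad\text{and}\qquad \bigcup_{x\in X}B(x,r)\subseteq B(u,R).\]
\end{lemma}
\begin{proof}
Start with $(v,r)=(u,R/5)$. Let $X$ be a maximal subset of $B(v,4r)$ with pairwise distances greater than $2r$. The balls $B(x,r)$, $x\in X$, are disjoint subsets of $B(v,5r)$. If $|X|>D$, one of them has fewer than $|B(v,5r)|/D$ players, and we repeat with $(x,r/5)$. Since $D^L=n$, this cannot happen $L$ times. So we stop with $|X|\le D$ and $r\ge4L+3$. Every player of $B(v,\beta+2)$ is within $\beta+2-4r$ of $B(v,4r)$, and hence within $\beta+2-2r\le\beta-r$ of $X$.\qed
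\end{proof}

Fix one pair $v,X$ given by Lemma~\ref{lem:net}, and let $Y=\bigcup_{x\in X}K(x)$. Let $F$ be a forest of shortest paths from $X$ to the players of $Y$. Put $U=V\setminus N(v)$ and $\theta=w(U)/\alpha$.

\begin{lemma}\label{lem:degree}
Every player buys at most $\gamma=D+\sqrt{D\alpha}$ links outside $F$.
\end{lemma}
\begin{proof}
Let $T$ be the set of heads of those links for a player $u$, and suppose that $t=|T|>D$. Let $u$ delete these links and connect to $X$. It then sees all of $Y$. Since the deviation does not pay, $u$ loses sight of players outside $Y$ of total weight at least $(t-D)\alpha$.

Take a shortest path tree of $G$ rooted at $u$. Each lost player lies in the subtree of some $x\in T$, and it belongs to $K(x)\setminus N(v)$, a set of weight at most $\alpha$. So at least $t-D$ of these subtrees contain a lost player. A lost player is outside $B(v,\beta+2)$, so by going up at most two steps in its subtree we reach a player of
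\[Z=B(u,\beta-2)\setminus N(v).\]
Therefore $w(Z)\ge t-D$. The set $Z$ is contained in $K(x)\setminus N(v)$ for every $x\in T$, so the union of these $t$ sets has weight at most $t\alpha-(t-1)w(Z)$. Comparing with the lost weight gives $(t-1)(t-D)\le D\alpha$.\qed
\end{proof}

It follows that any $m$ players span at most $(1+\gamma)m$ links. By Lemma~\ref{lem:basic}, each player fails to see weight at most $D\alpha$ in $Y\supseteq N(v)$. Hence
\begin{equation}\label{eq:cost}
C(S)\le\alpha n\,(1+\gamma+D+\theta).
\end{equation}
It remains to bound $\theta$. We distinguish whether some player covers weight $3\alpha$.

\begin{lemma}\label{lem:large}
If $a=\max_x w(K(x))\ge3\alpha$, then $\theta\le6\Lambda D(1+\gamma)$.
\end{lemma}
\begin{proof}
Let $x$ attain the maximum and let $Q=K(x)\cap N(v)$. Every player sees weight at least $a-2\alpha\ge a/3$ in $Q$. A player $p\in Q$ sees weight at most $\alpha\deg(p)$ in $U$, because each of its neighbors covers weight at most $\alpha$ there. Double counting gives
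\[w(U)\,a/3\le\sum_{p\in Q}w_p\,\alpha\deg(p)\le\Lambda\alpha\sum_{p\in Q}\deg(p).\]
All links incident with $Q$ lie inside $Y$, and $|Y|\le Da$. So the last sum is at most $2(1+\gamma)Da$.\qed
\end{proof}

For the next two lemmas assume that $w(K(x))<3\alpha$ for all $x$. Define the \emph{excess} of a head $x$ as $\ex(x)=w(K(x))-\alpha\ge0$. By Lemma~\ref{lem:basic},
\begin{align}
w(K(x)\setminus A(u,x))&\le\ex(x)&&\text{if }x\in S_u,\label{eq:one}\\
w(K(x)\cap K(x'))&\le\ex(x)+\ex(x')&&\text{if }x,x'\in S_u,\ x\ne x'.\label{eq:two}
\end{align}
The same lemma gives $\ex(x)\le w(K(x)\cap N(v))$. Summing over all heads,
\begin{equation}\label{eq:sum}
\sum_x\ex(x)\le\sum_{p\in N(v)}w_p\,|K(p)|\le9D\alpha^2 .
\end{equation}

\begin{lemma}\label{lem:packing}
If $u_1,\dots,u_m$ have pairwise distances greater than $\rho$, then $m\le18D^2\alpha$.
\end{lemma}
\begin{proof}
Suppose that $m>18D^2\alpha$. The balls $B(u_i,R)$ are disjoint. In each of them choose a head $x_i$ that covers the largest weight, and let $x_1$ cover the least weight among these. By~\eqref{eq:sum}, every head in $B(u_1,R)$ has excess less than $\alpha/(2D)$.

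Apply Lemma~\ref{lem:net} to $u_1$, obtaining $v',r,X'$. Either $v'$ or one of its neighbors is a head, so $w(N(v'))\ge\alpha$. Thus some $o\in X'$ has $w(B(o,\beta-r))\ge\alpha/D$. Every player within distance $r-1$ of $o$ covers this ball. By~\eqref{eq:two}, every player of $B(o,r-2)$ buys at most one link.

Let $a\in B(o,r-2)$ buy a link to $b$, and let $I_t(a)$ be the ball of radius $t$ around $a$ after deleting this link. Each player is covered by fewer than $3\alpha$ of the $x_i$. So some $x_i$ does not cover $a$ and satisfies
\[w(K(x_i)\cap I_\beta(a))\le\frac{3\alpha}{m-3\alpha}\,w(I_\beta(a))\le\frac{w(I_\beta(a))}{5D^2}.\]
By swapping $b$ for $x_i$, player $a$ would see $I_\beta(a)\cup K(x_i)$. At present it sees $I_\beta(a)\cup K(b)$, where $I_{\beta-2}(a)\subseteq I_\beta(a)\cap K(b)$ and $w(K(b))\le w(K(x_i))$. Since the swap does not pay,
\begin{equation}\label{eq:growth}
w(I_\beta(a))\ge5D^2\,w(I_{\beta-2}(a)).
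\end{equation}

Let $T_0$ consist of the buyer of one link incident with $o$, and let $T_{j+1}$ be the set of in-neighbors of players in $T_j$. For $j\le4L\le r-3$, the players of $T_j$ lie in $B(o,r-2)$ and buy exactly one link each. Put $\Phi_j=\sum_{a\in T_j}w(I_{\beta-2}(a))$.

Let $j\le 4L-2$, $a\in T_j$ and $z\in I_\beta(a)\setminus I_{\beta-2}(a)$. A shortest path from $a$ to $z$ avoiding the link bought by $a$ begins $a,a',a''$, where $a'$ buys the link to $a$ and $a''$ buys the link to $a'$. Then $a''\in T_{j+2}$ and $z\in I_{\beta-2}(a'')$. As $a''$ determines $a$, inequality~\eqref{eq:growth} gives $\Phi_{j+2}\ge4D^2\Phi_j$. Hence $\Phi_{4L}>n^4$, whereas $\Phi_{4L}\le nW\le n^3$.\qed
\end{proof}

\begin{lemma}\label{lem:small}
$n/\alpha\le\max\{24\ell(\gamma+8\ell),\ 72\ell D^{3/2}\sqrt\alpha\}$.
\end{lemma}
\begin{proof}
If there are more than $n/(8\ell)$ sources, one of them buys at most $8\ell$ links of $F$. It sees all the sources, so $n/(8\ell)\le3\alpha(\gamma+8\ell)$.

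Otherwise put $\eta=72\ell D\alpha^2/n$, and call a player \emph{plain} if it is a head of excess at most $\eta$. By~\eqref{eq:sum}, at most $n/(4\ell)$ players are not plain. Call $x$ \emph{dense} if $w(B(x,\rho))>\ell\eta$. We claim that at most $3n/4$ players are dense.

Suppose not. Choose an in-neighbor $\pi(x)$ of each head $x$. From each dense $x_0$ follow $x_{j+1}=\pi(x_j)$ for $j=0,\dots,\ell-1$, stopping if $x_j$ is not plain. Two such sequences never merge at the same step. Indeed, if $x_j\ne x'_j$ were plain with $\pi(x_j)=\pi(x'_j)$, both would cover $B(x_0,\rho)$, contradicting~\eqref{eq:two}. So at most $n/(4\ell)$ sequences stop at each step, and more than $n/2$ distinct players $x_\ell$ are reached.

One of these players is dense. Its ball $B(x_\ell,\rho)$ is covered by every $x_j$ in its sequence. By~\eqref{eq:one}, the ball contains a player $z$ that lies in all $\ell$ critical sets $A(x_{j+1},x_j)$. Then $d(x_\ell,z)\ge\ell>\rho$, which is absurd. This proves the claim.

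Among the at least $n/4$ players that are not dense, a greedy choice gives at least $n/(4\ell\eta)$ players with pairwise distances greater than $\rho$. Lemma~\ref{lem:packing} now gives $n^2\le72^2\ell^2D^3\alpha^3$.\qed
\end{proof}

Since $\theta\le\Lambda n/\alpha$ and $\ell=2^{O(L)}$, Theorem~\ref{thm:upper} follows from~\eqref{eq:cost} and Lemmas~\ref{lem:large} and~\ref{lem:small}. Combining it with $\PoAc\le W/\alpha\le\Lambda n/\alpha$ gives a bound that does not depend on $\alpha$.

\begin{corollary}\label{cor:upper}
Under the hypotheses of Theorem~\ref{thm:upper}, $\PoAc(\Gamma)\le2^{O(L)}\Lambda\,n^{1/3+2/L}$.
\end{corollary}

\section{Gadgets}\label{sec:gadgets}

From now on all weights are $1$ and $\beta\ge60$ is fixed. Our equilibrium will contain $11k$ mutually distant \emph{crowds} of slightly fewer than $\alpha/11$ players each. It will also contain a \emph{core} that everybody sees. Certain core players, the gates, cover eleven crowds each, so a link to a gate is almost worth its price. Most core players will buy $k-1$ such links, because they also need them to see part of the core.

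The difficulty is to make the long paths between these parts stable. We build the paths from \emph{sinks}, which buy nothing, and \emph{gadget vertices}, which buy ten links each. In this section we assign labels to these vertices so that a gadget vertex has only one way to collect all labels with ten links. Later each label will stand for a large set of core players.

\paragraph{Roles and colors.}
Orient $K_5$ on $\mathbb Z_5$ by the arcs $a\to a+1$ and $a\to a+2$, and assign the ten unit vectors of $\mathbb Z_2^{10}$ to the ten arcs. An arc $a\to a'$ with vector $z'$ lifts to the arcs $(a,z)\to(a',z+z')$. Let $\Roles$ be a connected component of this lift. Its underlying graph has no cycle of length at most $4$. Its diameter is at most $20$, since any walk in $K_5$ can be replaced by one with the same ends and edge parities that uses each edge once or twice.

The vertices of $\Roles$ are the \emph{roles}. The \emph{color} of $t=(a,z)$ is $\col(t)=a$. The \emph{in-colors} of $t$ are $a-1$ and $a-2$, the colors of its two in-neighbors.

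There are eight \emph{slots}: one for \emph{mirrors}, one for \emph{anchors}, and six for \emph{carriers}. The carrier slots are indexed by $(e,m)\in\{1,2\}\times\{1,2,3\}$, and $m$ is called the \emph{track}. A sink is identified by its slot and two \emph{keys} $\kappa_1,\kappa_2$. Mirrors and carriers have a role, which is written in their keys. A mirror has the color of its role, and each of the other seven slots is a color of its own. So there are twelve colors in all.

\paragraph{Gadgets.}
A gadget is identified by three names $(n_0,n_1,n_2)$, where $n_0$ is its \emph{descriptor}. It has one vertex $u_t$ for each role $t$, with color $\col(t)$ and keys $\kappa_e(u_t)=(n_0,n_e)$. The vertex $u_t$ buys links to $u_{t^+}$ for the two out-neighbors $t^+$ of $t$, and to one sink in each slot. With $\nu=(n_0,t)$, the \emph{default} sinks of $u_t$ have role $t$ and keys
\[(n_1,\nu)\text{ in the slots }(1,m),\quad(\nu,n_2)\text{ in the slots }(2,m),\quad(\nu,\nu)\text{ in the other two}.\]
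The descriptor may prescribe two exceptions.
\begin{itemize}
\item At one given role and slot, the sink is the one with keys $(n_1,n_2)$. It is called the \emph{entry}. Unless it is an anchor, it must have that role.
\item At another given role, the anchor slot holds an anchor whose keys are written in $n_0$. It is called the \emph{exit}.
\end{itemize}
A track is \emph{spoiled} in a gadget if the entry is a carrier of that track. Every mirror and carrier that we use is a default sink of some gadget.

For each of the ten colors $\chi$ that are not in-colors of $t$, the vertex $u_t$ has exactly one head of color $\chi$, its \emph{$\chi$-head}. The definitions also give the following property.
\begin{quote}
$(*)$ The $e$-th key of any vertex or sink of a gadget is determined by its position in the gadget together with $n_0$ and $n_e$.
\end{quote}

\paragraph{Basic labels.}
Suppose that the keys in use are encoded injectively by words of $J$ bits. A \emph{block} is a copy of $[J]\times\{0,1\}$. In a block, the \emph{code} of a key is the set of pairs (position, bit) of its word, and the \emph{anticode} is the complement of the code.

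The \emph{basic labels} are the twelve colors and the labels of each role. The labels of role $t$ are, for each color $\chi$ that is not an in-color of $t$, one \emph{guard} $(t,\chi)$ and the elements of six blocks $(t,\chi,e,m)$.

Each sink $y$ \emph{emits} a set $\Emit(y)$ of basic labels. Below, $t^-$ and $t^+$ range over the in-neighbors and the out-neighbors of $t$.
\begin{itemize}
\item An anchor emits nothing.
\item A mirror of role $t$ emits $\col(t)$ and the guards $(t^-,\col(t))$. It also emits all labels of every role $t'$ such that $\col(t)$ is an in-color of $t'$ but $t$ is not an in-neighbor of $t'$.
\item For a carrier of role $t$ and slot $(e,m)$, take a gadget of which it is a default sink. In each block $(t^-,\col(t),e,m)$ the carrier emits the code of $\kappa_e(u_t)$. In each block $(t^+,\chi,e,m)$ it emits the anticode of the $e$-th key of the $\chi$-head of $u_{t^+}$, or the whole block if track $m$ is spoiled in that gadget. By $(*)$, this does not depend on the gadget chosen.
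\end{itemize}
For a gadget vertex $u$, let $\Lab(u)$ be the union of the sets emitted by its eight sinks. For a sink $y$ of color $\chi$ and role $t$, let $\Lab(y)$ consist of $\Emit(y)$, the color $\chi$, the guard $(t,\chi)$, and the code of $\kappa_e(y)$ in each block $(t,\chi,e,m)$. For an anchor we include this guard and these codes for \emph{every} role $t$.

We say that $x$ \emph{holds} the labels in $\Lab(x)$. Each sink or gadget vertex holds exactly one color, namely its own.

\begin{lemma}\label{lem:rigid}
Let $u=u_t$ be a gadget vertex.
\begin{enumerate}
\item Every basic label is held by a neighbor of $u$.
\item Let $X$ be a set of at most ten sinks and gadget vertices. If every basic label is held by an element of $X$ or by an in-neighbor of $u$, then $X$ is the set of heads of $u$.
\end{enumerate}
\end{lemma}
\begin{proof}
1. The neighbors of $u$ have all twelve colors, and the $\chi$-head holds the guard $(t,\chi)$. Consider a block $(t,\chi,e,m)$. If $m$ is not spoiled, the $\chi$-head holds a code in it and the in-neighbors hold the matching anticode. If $m$ is spoiled, at least one of the two in-neighbors has a default sink in slot $(e,m)$, and so holds the whole block.

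Now let $t'\ne t$. The closed neighborhood of $t$ in $\Roles$ contains two roles having the in-colors of $t'$. They are not both in-neighbors of $t'$, since $\Roles$ has no short cycles. So the mirror at one of them emits all labels of role $t'$. That mirror is a sink of $u$ or of a neighbor of $u$.

2. The in-neighbors of $u$ hold only two colors. So $X$ consists of one vertex $x_\chi$ of each color $\chi$ that is not an in-color of $t$. The guard $(t,\chi)$ is not held by the in-neighbors of $u$, nor by $x_{\chi'}$ for $\chi'\ne\chi$. So $x_\chi$ holds it. If $\chi=\col(t^+)$, this makes $x_\chi$ a gadget vertex or a mirror of role $t^+$. Otherwise $x_\chi$ is an anchor or a sink of role $t$. In all cases, $x_\chi$ holds nothing in the blocks $(t,\chi',e,m)$ with $\chi'\ne\chi$.

Fix $\chi$. Choose a track $m$ that is spoiled neither in the gadget of $u$ nor, if $x_\chi$ is a gadget vertex, in the gadget of $x_\chi$. In the block $(t,\chi,e,m)$, the in-neighbors of $u$ hold only the anticode of the $e$-th key of the $\chi$-head. So $x_\chi$ holds the code of that key. A mirror of role $t^+$ holds nothing in this block, and any other candidate holds exactly the code of its own $e$-th key. Thus $x_\chi$ has both keys of the $\chi$-head, and it is that head.\qed
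\end{proof}

\section{A network with distant crowds}\label{sec:network}

Let $k$ be large and put $J=\lceil3\log_2k\rceil$ and $M=60k$. Assume that $\alpha\ge k^3(\log k)^{c}$ for a sufficiently large constant $c=c(\beta)$. Choose a multiple $s$ of $|\Roles|$ such that
\[\delta=\alpha-11s\in\Bigl[\frac{\alpha}{4k},\frac{\alpha}{2k}\Bigr].\]
Then $k\delta\le\alpha/2$ and $M\delta\ge15\alpha$.

\paragraph{Columns.}
An \emph{ordinary label} is a tuple $(b,j_1,j_2,j_3,f,q)$, where $b$ is a basic label, $j_1,j_2,j_3\in[11]$, $f$ is a slot and $q\in[40\beta]$. There are also three \emph{special labels} $1,2,3$. We give them fixed arbitrary coordinates $j_1,j_2,j_3,f$. In total there are $O(\log k)$ labels.

Each ordinary label has $M$ numbered \emph{columns}, and each special label has $k$. The columns of special label $1$ have \emph{type} $2$, those of special label $2$ have type $3$, and all other columns have type $1$.

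\paragraph{The core.}
For each \emph{row} $i\in[k]$ and each column there are a \emph{gate}, a \emph{relay}, and a \emph{class} of at least $2\alpha/k$ \emph{members}. These are the core players. Each gate, relay and class has eleven numbered anchors of its own, called \emph{ports}. Both keys of a port consist of its owner and its number.

Every core player buys links to its eleven ports. The relay and the members in row $i$ also buy links to the $k-1$ gates of their column that lie in the other rows.

\paragraph{The crowds.}
For each $\sigma=(i,j)\in[k]\times[11]$ take the gadget $(\sigma,\sigma,\sigma)$, without exceptions. The \emph{crowd} $\sigma$ consists of $s/|\Roles|$ copies of its set of gadget vertices, all attached to the same sinks. These sinks are the \emph{crowd sinks}; they are not counted in the crowd. The crowd $(i,j)$ has $s$ players and belongs to row $i$. Copies of a vertex hold the same labels, so Lemma~\ref{lem:rigid} remains true up to replacing a head by one of its copies.

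\paragraph{Levels.}
A sink $y$ has a \emph{level} in $\{0,1,2\}$ on each label, and hence on each column. The level is $2$ on the ordinary labels with $b\in\Emit(y)$. Otherwise it is $1$ in the following three cases, and $0$ in all others.
\begin{itemize}
\item The label is ordinary and $b\in\Lab(y)$.
\item The label is special and $y$ is a mirror.
\item The sink $y$ is a $j$-th port in a column of type $v$, the label has $j_v=j$, and it is not the special label $v$.
\end{itemize}
We want a sink of level $\lambda$ on a column to be within distance $\beta-\lambda$ of its core players. We achieve this by chains of gadgets, whose sinks need chains of their own. To keep the network small, a vertex is named only by the ports and crowds that lie close to it. This information is stored in marks.

\paragraph{Marks.}
Let $H=\lceil\beta/2\rceil+1$. A \emph{crowd mark} is a crowd together with a \emph{height} $h<\beta$. A \emph{column mark} is a column together with a height $h<\beta$. It may also have a \emph{column flag}, and a \emph{row flag} that names a row. A column mark with $h\ge H$ and no column flag \emph{forgets the number of its column} and keeps only the label. For a set $Y$ of marks, $Y^a$ is obtained by adding $a$ to all heights and discarding the marks that reach height $\beta$.

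The players of crowd $\sigma$ have the single mark $(\sigma,0)$, and its crowd sinks have the single mark $(\sigma,1)$. A $j$-th port in row $i$ of a column $c$ of type $v$ has these marks:
\begin{itemize}
\item its \emph{own mark}, which is $(c,1)$ with the column flag if its owner is a class, and $(c,2)$ with the column flag and row flag $i$ otherwise;
\item the crowd $(i,j)$ at height $\beta-2$;
\item if $j=1$, the $i$-th column of special label $v$ at height $\beta-2$, with the column flag.
\end{itemize}

\paragraph{Routes.}
We define a \emph{route} of length $\ell\in[\beta-4,\beta-1]$ from a sink $y$ to a port $p$. Let $Y$ and $P$ be the marks of $y$ and of $p$, with all flags erased unless stated otherwise. Cut $[0,\ell]$, in a fixed way, into intervals of length $3$ or $4$. Place $y$ at $0$ and $p$ at $\ell$. At an inner cut point $a$ place the anchor whose two keys are both $(Y^a,P^{\ell-a})$, and give it the marks $Y^a\cup P^{\ell-a}$.

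For each interval $[a,a']$ take a gadget whose entry is the sink at $a$ and whose exit is the sink at $a'$, attached at roles at distance $a'-a-2$ in $\Roles$. Its names $n_1,n_2$ are the keys of the entry. Its descriptor consists of $Y^a$, $P^{\ell-a'}$, the positions of the entry and the exit, and the keys of the exit. A vertex or default sink of this gadget at distance $d$ from the entry and $d'$ from the exit gets the marks
\[Y^{a+d}\cup P^{\ell-a'+d'}.\]
Here distances are measured in the underlying graph of $\Roles$, with the sinks attached as leaves.

Gadgets with the same three names are identified, and so are sinks with the same slot and keys. The marks of a vertex are determined by its identity, so they are well defined.

A sink is \emph{near} a crowd if it has a mark of that crowd of height at most $10$. The routes from a sink $y$ to a column $c$ of type $v$, at level $\lambda$, are given by three rules.
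\begin{description}
\item[(R1)] If $y$ is near the crowd $(i,j)$, use the three $j$-th ports in row $i$ of $c$. The route to the port of the class has length $\beta-1-\lambda$. The routes to the ports of the gate and the relay have length $\beta-2-\lambda$, or $\beta-2$ if $y$ is a crowd sink. If the coordinate $f$ of the label of $c$ is the slot of $y$, add two \emph{extra routes} of length $\beta-3$ to the ports of the gate and the relay. On the extra routes, $P$ keeps its row flag.
\item[(R2)] If $y$ is a port in the $i$-th column of special label $v$ and $\lambda=1$, use the three first ports in row $i$ of $c$. The route to the port of the class has length $\beta-2$, and the other two have length $\beta-3$. On these routes, the own mark of $y$ keeps its column flag.
\item[(R3)] Otherwise, take a route of length $\beta-1-\lambda$ to the $j$-th port of every gate, relay and class of $c$. If $y$ is a port, $j$ is the coordinate $j_v$ of the label of its column. If not, $j=1$.
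\end{description}

Consider the smallest family of sinks that contains the ports and the crowd sinks, and is closed under taking the sinks of these routes, for all columns and all $\lambda\in\{0,1,2\}$ (only $\lambda\le1$ for ports). This family does not depend on the encoding of the keys.

\begin{lemma}\label{lem:marks}
Every sink of the family, and every vertex on its routes, has at most $3\beta$ marks. The heights of any two of them add up to at least $\beta-2$, and all its crowd marks belong to one crowd. At a sink that is neither a port nor a crowd sink, all heights are at least $3$.
\end{lemma}
\begin{proof}
We use induction on the generation of the family. The statements hold for ports and crowd sinks. An inner vertex of a route inherits the marks of $y$, raised by at least $1$, and at most three marks of $p$. So it has at most $3(h+1)$ marks of height at most $h$. A mark of $y$ and a mark of $p$ start at heights at least $1$ and are raised by at least $\ell\ge\beta-4$ in total. At an inner sink, each is raised by at least $2$.

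The crowd mark of $p$ survives only at $p$ and at its neighbor on the route. Under (R1) it belongs to the crowd of $y$. Under (R2) and (R3), a crowd mark of $y$ has height at least $11$, so it has been discarded before that point.\qed
\end{proof}

\begin{lemma}\label{lem:size}
The family and all its routes contain at most $k^2(\log k)^{O(\beta)}$ sinks and gadget vertices.
\end{lemma}
\begin{proof}
Say that a name \emph{mentions} the row numbers and column numbers written in it. These are integers in $[M]$. A sink or gadget is specified by $O(1)$ ports, crowds, positions and sets of at most $3\beta$ marks, and there are $O(\log k)$ labels. So it suffices to show that each sink and each gadget mentions at most two distinct integers.

This holds for ports and crowd sinks. The marks of a sink mention only what its keys mention, and the sinks of a gadget mention only what the gadget does. Assume the claim for $y$. Consider the gadget on the interval $[a,a']$ of a route from $y$ to a port $p$ in column $c$.

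\smallskip\noindent
\emph{Case 1: the own mark of $p$, raised by $\ell-a'$, has height at least $H$.} Then $p$ is not the exit, and $P^{\ell-a'}$ mentions at most the row of a crowd near $y$. So the gadget mentions only what $y$ does.

\smallskip\noindent
\emph{Case 2: that height is less than $H$.} Then $a>\beta-7-H\ge H-10$. The entry is not $y$, so the gadget mentions only what $Y^a$, $P^{\ell-a'}$ and the exit do. Moreover, an unflagged column mark in $Y^a$ remembers its number only if its height at $y$ is at most $9$.

Under (R1), Lemma~\ref{lem:marks} shows that $y$ has no such mark, so only $i$ and the number of $c$ are mentioned. Under (R2) only the own mark of $y$ survives, and again only $i$ and the number of $c$ are mentioned.

Under (R3), suppose first that $p$ is the exit. Then $a\ge\beta-7$ and $Y^a$ mentions nothing, so only the row and column of $p$ are mentioned. If $p$ is not the exit, $P^{\ell-a'}$ mentions only the number of $c$, and it remains to see that $Y^a$ mentions at most one integer. If $y$ has a column mark of height at most $9$, its other marks have height at least $\beta-11$ and have been discarded. If it has none, $Y^a$ mentions at most the row of one crowd.\qed
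\end{proof}

For large $k$ there are therefore at most $2^J$ keys. We fix an encoding, and this determines the levels. The network $G$ consists of the core, the crowds, all sinks of the family, and the routes from every sink to every column at its actual level. Links are bought as described above.

A player is \emph{auxiliary} if it is neither a member nor part of a crowd. By Lemma~\ref{lem:size} and the choice of $\alpha$,
\begin{equation}\label{eq:aux}
\text{there are fewer than $\delta$ auxiliary players.}
\end{equation}

\section{Distances in the network}\label{sec:dist}

\begin{lemma}\label{lem:sees}
Every player sees every core player. In particular, $G$ is connected and core players see everybody.
\end{lemma}
\begin{proof}
Let a sink $y$ have level $\lambda$ on a column. Every core player of that column outside row $i$ is adjacent to the gate or the relay in row $i$. So the rules put all core players of the column within distance $\beta-\lambda$ of $y$, unless $y$ is a crowd sink. A crowd sink is within $\beta-\lambda$ of the members in its own row, and within $\beta$ of the other core players. This settles the sinks.

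Let $u$ be a gadget vertex and $c$ a column. There is a sink $y$ of the gadget at distance $d\in\{1,2\}$ from $u$ whose level on $c$ is at least $d$. This follows from Lemma~\ref{lem:rigid} if the label of $c$ is ordinary, and otherwise $y$ is the mirror of $u$. We are done unless $y$ is a crowd sink, say of row $i$. In that case $u$ sees the members in row $i$ through $y$. Also, $u$ lies in the crowd or in the first gadget of a route from $y$, so all eight sinks of $u$ have a mark of that crowd of height at most $4$. One of them has extra routes to $c$, and it covers all the remaining core players of $c$.

Finally, a core player in a column of type $v$ sees, through its ports, all columns except those of special label $v$. By the choice of the types, no two columns are exceptions for each other, and no column is an exception for itself. Since seeing is symmetric, all core players see each other.\qed
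\end{proof}

We next show that the identifications create no harmful shortcuts.

\begin{lemma}\label{lem:covers}
\begin{enumerate}
\item A non-core player covers players of at most one crowd. A core player covers players of at most eleven crowds.
\item A core player in row $i$ of a column $c$ of type $v$ covers members only in $c$ and in the $i$-th column of special label $v$.
\item A port in a column of type $v$ covers members of special label $v$ only if it is a first port, and then only in one column.
\item Suppose that a non-core player $x$ covers a member in row $i$ with label $(b,j_1,j_2,j_3,f,q)$. Then $x$ holds $b$; or $x$ has a mark with that label; or $x$ is a $j_v$-th port in a column of type $v$, for some $v$; or $x$ is a sink of slot $f$ near a crowd outside row $i$.
\end{enumerate}
\end{lemma}
\begin{proof}
Fix a \emph{target}, which is a crowd or a class. We define a function $\varphi\colon V\to\{0,\dots,\beta\}$ that vanishes on the target and changes by at most $1$ along each link. Then $x$ can cover a player of the target only if $\varphi(x)<\beta$, and all four statements can be read from the definition of $\varphi$. All values below are truncated at $\beta$, and unspecified values are $\beta$.

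\smallskip\noindent
\emph{Marks.} A crowd mark of height $h$ has value $h$ if its crowd is the target. Suppose that the target is the class in row $i'$ and column $c'$. A column mark $(c,h)$ with the same label as $c'$ has as its value the largest applicable number among
\[
\begin{array}{ll}
h,&\\
2H-h&\text{if }c\ne c',\\
h+2&\text{if }c\ne c'\text{ and the mark has the column flag},\\
h+1&\text{if the mark has row flag }i'.
\end{array}
\]
If $h\ge H$ and there is no column flag, this does not depend on the number of $c$, so the value is well defined. Raising a mark by $1$ changes its value by at most $1$, even if some flags are erased at the same time.

\smallskip\noindent
\emph{Base values.} If the target is a class, a sink of level $\lambda$ on its column has base value $\beta-\lambda$. We lower a base value of $\beta$ to $\beta-1$ if the sink has extra routes to that column and is near a crowd outside the row of the target. A gadget vertex has base value $\beta-1$ if it holds the coordinate $b$ of the label of the target. Base values of adjacent non-core players differ by at most $1$, because a gadget vertex holds whatever its sinks emit.

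\smallskip\noindent
\emph{Definition of $\varphi$.} For a non-core player, $\varphi$ is the minimum of its base value and the values of its marks. Now let $x$ be a core player in row $i$ of a column $c$ of type $v$. If the target is a class of $c$ outside row $i$, put $\varphi(x)=1$. If it is the class of $c$ in row $i$, put $\varphi(x)=0$ for a member and $\varphi(x)=2$ for the gate and the relay. If the target is a crowd of row $i$, or a class in the $i$-th column of special label $v$, put $\varphi(x)=\beta-1$.

\smallskip
The condition on links is immediate inside the core and in the crowd gadgets. Between a core player and its ports it follows from the list of marks of a port, since $2H-2\ge\beta$ and ports have level at most $1$.

Along a route from $y$ to $p$, the base value and the values of the marks coming from each end change by at most $1$ per link. So it only remains to check the two ends: $P^\ell$ must have value at least $\varphi(y)$, and $Y^\ell$ must have value at least $\varphi(p)$.

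Only the own mark of $p$ can survive in $P^\ell$. On an extra route it has height $\beta-1$ and keeps its row flag, which agrees with the lowered base value of $y$. On any other route its height is at least $\beta-\lambda$, which agrees with the level of $y$.

For $Y^\ell$ we go through the rules.
\begin{itemize}
\item Under (R1), the column marks of $y$ have height at least $\beta-12$ and are discarded. A crowd mark arrives with height at least $1+(\beta-3)$ from a crowd sink, and at least $3+(\beta-4)$ from any other sink. The port $p$ has a mark of the same crowd at height $\beta-2$.
\item Under (R2), only the own mark of $y$ can survive. It arrives with its column flag and with height at least $\beta-2$. The port $p$ has this mark at height $\beta-2$.
\item Under (R3), if $y$ is not a port, its marks have height at least $3$ and $\ell\ge\beta-3$, so nothing survives. If $y$ is a port, only its own mark can survive, at height $\beta-1$, and only if $\lambda=1$. As (R2) does not apply, the label of this mark is not the special label $v$. By the choice of $j$, the port $p$ has level $1$ on that label.\qed
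\end{itemize}
\end{proof}

Call a set of players a \emph{full set of type $v$} if it consists of eleven ports in columns of type $v$, one with each number.

\begin{lemma}\label{lem:miss}
Let $X$ be a set of at most eleven non-core players that is not a full set, and let $I$ be a set of at most two gadget vertices. Suppose that no player of $X\cup I$ holds the basic label $b$. Then there are $M$ classes, in distinct columns with ordinary labels, none of whose members is covered by $X\cup I$.
\end{lemma}
\begin{proof}
For each type $v$, choose $j_v$ so that $X$ contains no $j_v$-th port of a column of type $v$. There are eight slots and $|X|<16$, so some slot $f$ contains at most one sink of $X$. If that sink is near a crowd, let $i$ be the row of the crowd; otherwise let $i$ be any row. The players of $X\cup I$ have at most $39\beta$ marks, so some $q\in[40\beta]$ occurs in the label of none of them. By Lemma~\ref{lem:covers}, the $M$ classes in row $i$ with label $(b,j_1,j_2,j_3,f,q)$ are as required.\qed
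\end{proof}

By Lemma~\ref{lem:covers}, a core player covers members of at most one of these $M$ classes. Each class has more than $\delta$ members.

\section{A lower bound on the price of anarchy}\label{sec:lower}

\begin{proposition}\label{prop:ne}
The profile defining $G$ is a \NE.
\end{proposition}
\begin{proof}
Let a player $u$ deviate to a strategy consisting of a set $X$ of $r$ non-core players together with $g$ core players. By Lemma~\ref{lem:covers}, these cover at most $rs+g(\alpha-\delta)$ crowd players. By Lemma~\ref{lem:sees}, $u$ already sees all members. By~\eqref{eq:aux}, it gains sight of fewer than $\delta$ auxiliary players.

\smallskip\noindent
\emph{Case 1: $u$ is a sink.} It currently buys nothing. Each new link costs $\alpha$ and brings at most $\alpha-\delta$ crowd players, so no purchase pays.

\smallskip\noindent
\emph{Case 2: $u$ is a gadget vertex, possibly in a crowd.} It currently buys ten links. If it loses sight of $z$ members, its cost increases by more than
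\begin{equation}\label{eq:dev}
r(\alpha-s)+g\delta+z-10\alpha-\delta .
\end{equation}
Since $11(\alpha-s)=10\alpha+\delta$, this is nonnegative when $r\ge11$. Let $r\le10$. If some basic label is held neither by $X$ nor by the two in-neighbors of $u$, Lemma~\ref{lem:miss} gives $z\ge(M-g)\delta$. Then~\eqref{eq:dev} is positive, because $M\delta\ge15\alpha$.

Otherwise, by Lemma~\ref{lem:rigid}, $X$ consists of the ten current heads of $u$, up to copies in a crowd. Two copies cover the same players, since they have the same distances to all players outside their crowd and any two players of a crowd are within distance $22$. So $X$ brings nothing new, and the $g$ further links do not pay, as in Case~1.

\smallskip\noindent
\emph{Case 3: $u$ is a gate.} It sees everybody and pays $11\alpha$, so we may assume $r+g\le10$. Then some color is not held by $X$. The in-neighbors of $u$ are core players of its own column. By Lemmas~\ref{lem:covers} and~\ref{lem:miss}, $u$ loses at least $(M-11)\delta>11\alpha$ members.

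\smallskip\noindent
\emph{Case 4: $u$ is a member or a relay.} It is a source, it sees everybody, and it pays $(k+10)\alpha$. The crowds contain $k(\alpha-\delta)$ players in total. If $u$ loses $z$ members, its new cost is therefore at least
\begin{equation}\label{eq:core}
r(\alpha-s)+g\delta+k(\alpha-\delta)+z .
\end{equation}
If $r\ge12$, this is at least $(k+11)\alpha-s-k\delta>(k+10)\alpha$.

If $r\le11$ and $X$ is not a full set, some color is not held by $X$. Lemma~\ref{lem:miss} gives $z\ge(M-g-1)\delta$, where we discount the class of $u$. So~\eqref{eq:core} is at least $k\alpha+(M-k-1)\delta>(k+10)\alpha$.

Finally, let $X$ be a full set of type $v$, and consider the $k$ columns of special label $v$. By Lemma~\ref{lem:covers}, the whole of $X$ covers members in at most one of them. The same holds for each core player, because these columns do not have type $v$. Each column has at least $2\alpha$ members. So the new cost of $u$ is at least
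\[(11+g)\alpha+(k-1-g)\alpha=(k+10)\alpha .\]
In no case does the deviation pay.\qed
\end{proof}

\begin{theorem}\label{thm:lower}
For every $\beta\ge60$ there is a constant $c$ such that, for all sufficiently large $n$ and all $1\le\alpha\le n-1$, the celebrity game $\Gamma$ with $n$ players of weight $1$, link cost $\alpha$ and critical distance $\beta$ satisfies
\[\PoAc(\Gamma)\ge\frac{\min\{\alpha^{1/3},\,n/\alpha\}}{(\log n)^{c}} .\]
\end{theorem}
\begin{proof}
Let $k=\lfloor\min\{\alpha^{1/3},n/\alpha\}/(\log n)^{c-1}\rfloor$, with $c$ large. If $k$ is below the constant required by the construction, the claimed bound is at most $1$ and there is nothing to prove.

Otherwise the hypotheses of Section~\ref{sec:network} hold. There are $O(k\log k)$ columns. With classes of size $\lceil2\alpha/k\rceil$, the network has $O(k\alpha\log k)$ players, which is at most $n$. The proofs use only a lower bound on the size of a class, so we may add members until there are exactly $n$ players.

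There are at least $120k\alpha$ members and fewer than $(k+1)\alpha$ other players. So at least $n/2$ players pay more than $k\alpha$ each. Since $\optv(\Gamma)=\alpha(n-1)$, Lemma~\ref{lem:sees} and Proposition~\ref{prop:ne} give $\PoAc(\Gamma)\ge k/2$.\qed
\end{proof}

We now take $\alpha=n^{3/4}$ in Theorem~\ref{thm:lower} and $L=\Theta(\log\beta)$ in Corollary~\ref{cor:upper}. When $\beta$ is too small for the latter we use $\PoAc\le n$.

\begin{corollary}
Fix $\beta\ge60$ and consider star celebrity games with $n$ players of weight $1$. For large $n$, the supremum of $\PoAc$ over $\alpha$ is at least $n^{1/4}/\mathrm{polylog}\,n$ and at most $n^{1/3+O(1/\log\beta)}$. For $n^{3/4}\le\alpha\le n-1$, $\PoAc$ equals $n/\alpha$ up to a polylogarithmic factor.
\end{corollary}

\section{Conclusions and Open Problems}\label{sec:conclu}

Polynomially inefficient connected equilibria require neither unequal weights nor a small critical distance. Among identical players, the exponent of the worst-case $\PoAc$ stays at least $1/4$ for every fixed $\beta\ge60$, whereas among celebrities it tends to zero. For large $\beta$ the inefficiency is limited by $\alpha/w_{min}$, the number of players it takes to justify one link.

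We have not determined the exact exponent. As $\beta$ grows, our bounds confine it to the interval between $1/4$ and $1/3$. The distances $3\le\beta<60$ are not covered by our construction. Its polylogarithmic loss also grows with $\beta$, so it remains open how fast $\beta$ must grow with $n$ before all connected equilibria of identical players are within a factor $n^{o(1)}$ of the optimum.

\end{document}
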